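# Uniform value in Dynamic Programming: convergence in the mean and an exact compactness criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic programming problems with an arbitrary set of states and payoffs in $[0,1]$. For deterministic transitions, Renault proved that the uniform value exists when a doubly indexed family $(w_{m,n})$ of finite-horizon values is precompact for the supremum norm. We show that it is enough for the single sequence $(w_{0,n})_n$ to approach its infimum in long-run average, uniformly over the plays from each fixed initial state. We also show that the uniform value exists with a horizon independent of the initial state if and only if this sequence and the sequence of $n$-stage values are both precompact. With countably many sequences in place of $(w_{0,n})_n$, the two results have pathwise versions, in pure strategies, for random transitions with countable support.

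## 1. Introduction

Let $v_n$ be the value of the $n$-stage average version of a dynamic programming problem with bounded payoffs. The problem has a uniform value if $(v_n)$ converges and one play nearly achieves the limit in all long enough problems.

Uniform convergence of $(v_n)$ does not imply this property: Monderer and Sorin (1993) and Lehrer and Monderer (1994) gave counterexamples, which answered a question of Mertens (1987). Bounded variation of the discounted values does imply it (Mertens and Neyman, 1981). Renault (2011) introduced, for deterministic problems, the value $w_{m,n}$ of the problem whose payoff is the worst of the first $n$ averages counted from stage $m+1$. His main result, theorem 3.7, states that if $W=\{w_{m,n}\}$ is precompact for the supremum norm, then the uniform value exists and $(v_n)$ converges uniformly. His remark 4.3 isolates two uniform estimates that can replace precompactness.

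Later work treated general evaluations of the payoffs (Renault, 2014; Renault and Venel, 2017). Venel and Ziliotto (2016) obtained a pathwise uniform value for random transitions. They assume a compact state space, a closed transition graph, a continuous payoff, equicontinuous $(v_n)$ and a continuous infinite-horizon value. Each of these conditions for the uniform value forces $(v_n)$ to converge uniformly.

We improve Renault's theorem in three ways.

1. For deterministic problems, only the functions $w_{0,n}$ are needed, and the supremum norm can be replaced by a long-run average seminorm (theorem 3.4). No compactness is left, and $(v_n)$ need not converge uniformly.
2. For deterministic problems, precompactness of $\{w_{0,n}\}$ and $\{v_n\}$ is necessary and sufficient for a uniform value whose horizon does not depend on the initial state (theorem 3.6).
3. Both results extend to random transitions with countable support, with pathwise conclusions in pure strategies. The role of $w_{0,n}$ is then played by new finite-horizon values, defined through a martingale and a credit limit.

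The condition of theorem 3.4 is sufficient but not necessary. Venel and Ziliotto allow transitions with uncountable support, and we do not claim to contain their theorem.

Section 2 describes the model, section 3 states the results and section 4 proves them. Section 5 compares the hypotheses on examples. Section 6 treats three classes of Markov decision processes, among them those with finitely many states, countably many actions and stationary time-varying data.

## 2. Model

Let $Z$ be a nonempty set, and $\Delta(Z)$ the set of probabilities on $Z$ with finite or countable support. A problem $\Gamma=(Z,F,r)$ is given by nonempty sets $F(z)\subset\Delta(Z)$ and a payoff $r:Z\to[0,1]$. In $\Gamma(z)$ the initial state is $z_0=z$. At stage $t\ge1$ the decision maker picks a law in $F(z_{t-1})$, the state $z_t$ is drawn from it, and he receives $r_t=r(z_t)$. The problem is *deterministic* if all these laws are Dirac masses. This is the model of Renault (2011).

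A strategy $\sigma$ assigns an element of $F(z_t)$ to each history $(z_0,\dots,z_t)$, so all strategies are pure. We write $P_{z,\sigma}$ and $E_{z,\sigma}$ for the induced law and expectation, and $(\mathcal F_t)$ for the filtration of histories. Only countably many finite histories have positive probability, so no measurability assumption is needed. Put
$$\gamma_{m,n}=\frac1n\sum_{t=1}^n r_{m+t},\qquad v_{m,n}(z)=\sup_\sigma E_{z,\sigma}\gamma_{m,n},\qquad v^*=\inf_{n\ge1}\sup_{m\ge0}v_{m,n},$$
and $\gamma_n=\gamma_{0,n}$, $v_n=v_{0,n}$. In a deterministic problem a strategy amounts to a play, and we also put
$$w_{m,n}(z)=\sup_{\text{plays at }z}\ \min_{1\le t\le n}\gamma_{m,t},\qquad w_n=w_{0,n}.$$

**Definition 2.1** (Venel and Ziliotto, 2016). $\Gamma(z)$ has a *pathwise uniform value* $v(z)$ if $v_n(z)\to v(z)$ and, for each $\varepsilon>0$, some strategy satisfies $E_{z,\sigma}(\liminf_n\gamma_n)\ge v(z)-\varepsilon$.

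By Fatou's lemma, such a strategy has $E\gamma_n\ge v(z)-2\varepsilon$ for all large $n$. For deterministic problems, the definition is that of Renault's uniform value.

We have $(n+1)v_{n+1}(z)\ge n\int v_n\,dp$ for $p\in F(z)$. So if $v_n\to v$ pointwise, $(v(z_t))_t$ is a supermartingale under every strategy.

**Definition 2.2.** $\Gamma$ has a *global uniform value* $v$ if $\|v_n-v\|_\infty\to0$ and, for each $\varepsilon>0$, there is $T$ such that from every state $z$ some strategy satisfies
$$\inf_tE\,v(z_t)\ge v(z)-\varepsilon\quad\text{and}\quad P\Big(\gamma_n\ge\frac1n\sum_{t=1}^nv(z_t)-\varepsilon\ \text{ for all }n\ge T\Big)\ge1-\varepsilon .$$

For deterministic problems, this is the uniform value as defined by Sorin, Venel and Vigeral (2010). They require, for each $\varepsilon$, a horizon $T$ such that from every $z$ some play has $\gamma_n\ge v(z)-\varepsilon$ for all $n\ge T$, and every play has $\gamma_n\le v(z)+\varepsilon$ for all $n\ge T$. The two definitions agree because, in either one, the chosen play satisfies $v(z)-\varepsilon\le v(z_t)\le v(z)$ for all $t$.

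## 3. Main results

We first define the auxiliary values. The decision maker announces a payment $x_t$ at each stage. He may revise it only in a fair way, and his debt may never exceed a limit $c$. The idea of an initial credit comes from energy games (see Bouyer et al., 2008).

**Definition 3.1.** Let $c\ge0$ and $1\le n\le\infty$. A *$(c,n)$-plan* at $z$ is a strategy $\sigma$ together with a $[0,1]$-valued $P_{z,\sigma}$-martingale $(x_t)$ such that, almost surely,
$$\sum_{i=1}^t(x_i-r_i)\le c\qquad\text{for all finite }t\le n.\tag{1}$$
Its *level* is $x_0$. Let $u_{c,n}(z)$ be the supremum of these levels, and let $u_c=\inf_{n<\infty}u_{c,n}$.

The function $u_{c,n}$ is nondecreasing in $c$ and nonincreasing in $n$, so $u_{c,\infty}\le u_c$. In a deterministic problem martingales are constant. Hence $u_{0,n}=w_n$ and $u_0=\inf_nw_n$ in that case.

The following lemma holds in every problem.

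**Lemma 3.2.**

a) *If, under some $P_{z,\sigma}$, a bounded submartingale $X_t\le1$ satisfies (1), then $u_{c,n}(z)\ge X_0$.*

b) *$E_{z,\sigma}\,u_c(z_m)\le u_{c+m}(z)$ for all $\sigma$ and $m$.*

c) *$u_c\le v_n+c/n$, and every $(c,\infty)$-plan satisfies $E(\liminf_n\gamma_n)\ge x_0$.*

**Proof.** a) We may assume $X_0>0$. Let $\rho$ be the first $t$ with $X_t\le0$. Then $Y_t=(X_{t\wedge\rho})^+$ is a $[0,1]$-valued submartingale. It equals $X_t$ before $\rho$ and $0$ from $\rho$ on, so it satisfies (1). Put $x_0=Y_0$ and
$$x_t=x_{t-1}\,Y_t/E(Y_t\mid\mathcal F_{t-1}),\qquad\text{with }0/0=0.$$
By induction $0\le x_t\le Y_t$, and $(x_t)$ is a martingale.

b) Follow $\sigma$ for $m$ stages, then a $(c,n)$-plan at $z_m$ with level $x_m\ge u_c(z_m)-\varepsilon$. Put $x_t=E(x_m\mid\mathcal F_t)$ for $t<m$. This is a $(c+m,n+m)$-plan, and $n$ and $\varepsilon$ are arbitrary.

c) Take expectations in (1) for the first claim. For the second, $x_t$ converges almost surely to some $x_\infty$ with mean $x_0$, and (1) gives $\liminf\gamma_n\ge x_\infty$. ∎

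Next we define a controlled version of the Besicovitch seminorm.

**Definition 3.3.** For $B\subset Z$ nonempty and $f:Z\to\mathbb R$ bounded, put
$$\|f\|_B=\limsup_{N\to\infty}\ \sup_{z\in B}\ \sup_\sigma\ E_{z,\sigma}\,\frac1N\sum_{t=0}^{N-1}|f(z_t)|,\qquad \|f\|_z=\|f\|_{\{z\}}.$$

Clearly $\|f\|_B\le\|f\|_\infty$. The seminorm $\|\cdot\|_z$ ignores any set of states that can only be visited with vanishing frequency from $z$.

**Theorem 3.4.** *Assume one of the following.*

- (D) *$\Gamma$ is deterministic, and $\|w_n-\inf_kw_k\|_z\to0$ as $n\to\infty$, for every $z$.*
- (R) *$\|u_{c,n}-u_c\|_z\to0$ as $n\to\infty$, for every $z$ and every integer $c\ge0$.*

*Then every $\Gamma(z)$ has a pathwise uniform value, equal to*
$$v(z)=\sup_{c\ge0}\ \inf_{n\ge1}u_{c,n}(z).$$
*Under (D), we also have $v(z)=\sup_m\inf_nw_{m,n}(z)$.*

We now return to the supremum norm, for which all precompactness statements are meant. Put
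$$V=\{v_n:n\ge1\},\qquad W_0=\{w_n:n\ge1\},\qquad U_c=\{u_{c,n}:1\le n<\infty\}.$$
A pointwise convergent sequence is precompact exactly when it converges uniformly.

**Theorem 3.5.** *The following are equivalent.*

- (i) *$U_c$ is precompact for every integer $c\ge0$.*
- (ii) *For each $\varepsilon>0$ there are $n$ and $c$ with $v_n\le u_{c,\infty}+\varepsilon$ on $Z$.*

*If $\Gamma$ is deterministic, they are also equivalent to:*

- (iii) *$W_0$ is precompact.*

*When they hold, every $\Gamma(z)$ has a pathwise uniform value, equal to $v^*(z)$.*

**Theorem 3.6.** *$\Gamma$ has a global uniform value if and only if $V$ and all the sets $U_c$, $c\in\mathbb N$, are precompact. A deterministic problem has a global uniform value if and only if $V$ and $W_0$ are precompact.*

Since $W_0\subset W$, Renault's hypothesis implies (iii), which implies (D). Remark 5.1 recovers his full statement.

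The next corollary is stated on the data of the problem. The function $d$ need not be symmetric or satisfy the triangle inequality.

**Corollary 3.7.** *Let $d:Z\times Z\to[0,\infty)$ satisfy the following.*

a) *$r(z)\le r(z')+d(z,z')$ for all $z,z'$.*

b) *For all $z,z'$ and $p\in F(z)$, there are $p'\in F(z')$ and a coupling $\pi$ of $(p,p')$ with $\int d\,d\pi\le d(z,z')$.*

c) *For all $z$ and $\varepsilon>0$, there is $C\subset Z$ such that $\|\mathbf 1_{Z\setminus C}\|_z\le\varepsilon$ and every sequence $(z^i)$ in $C$ has $\inf_{i<j}d(z^j,z^i)=0$.*

*Then every $\Gamma(z)$ has a pathwise uniform value.*

For a precompact metric, c) holds with $C=Z$. A uniformly continuous $r$ is then covered by replacing $d$ with $\omega\circ d$, where $\omega$ is a concave nondecreasing modulus of continuity of $r$. Jensen's inequality preserves b). This special case is known: see corollary 3.9 of Renault (2011) for deterministic problems, and Venel and Ziliotto (2016) for compact gambling houses.

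**Proof of corollary 3.7.** We first show by induction on $n$ that, for all real $c\ge0$,
$$u_{c,n}(z)\le u_{c,n}(z')+d(z,z').\tag{2}$$
A $(c,0)$-plan is just a number in $[0,1]$, so $u_{c,0}=1$ starts the induction. Plans can be scaled down, so $0$ and every number in $[0,u_{c,n}(z))$ are levels.

Take a $(c,n)$-plan at $z$ with first move $p$. Let $x(y)$ be the value of $x_1$ when $z_1=y$, and put $c(y)=c+r(y)-x(y)\ge0$. The continuation of the plan shows that $x(y)\le u_{c(y),n-1}(y)$.

Take $p'$ and $\pi$ from b), and $\eta>0$. For $y'$ in the support of $p'$, choose $y$ in the support of $p$ maximizing $x(y)-d(y,y')$ up to $\eta$, and put $b(y')=(x(y)-d(y,y')-\eta)^+$. If $b(y')>0$, then $b(y')<u_{c(y),n-1}(y')$ by induction, and $c+r(y')-b(y')\ge c(y)$ by a). So in all cases there is a $(c+r(y')-b(y'),n-1)$-plan at $y'$ with level $b(y')$. Playing $p'$ and then these plans gives a $(c,n)$-plan at $z'$ with level
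$$\int b\,dp'\ \ge\ \int\big(x(y)-d(y,y')\big)\,d\pi-2\eta\ \ge\ x_0-d(z,z')-2\eta .$$
This proves (2).

Let $C$ be as in c), and suppose $u_{c,n}$ does not converge uniformly on $C$. Then there are $\eta>0$, integers $n_1<n_2<\cdots$ and states $z^i\in C$ with $u_{c,n_i}(z^i)>u_{c,n_{i+1}}(z^i)+\eta$. Keep infinitely many indices for which the numbers $u_{c,n_i}(z^i)$ are within $\eta/2$ of each other. For two such indices $i<j$, (2) gives
$$u_{c,n_j}(z^j)\le u_{c,n_{i+1}}(z^i)+d(z^j,z^i)<u_{c,n_i}(z^i)-\eta+d(z^j,z^i).$$
So $d(z^j,z^i)>\eta/2$, contradicting c). The convergence is therefore uniform on $C$, and $\limsup_n\|u_{c,n}-u_c\|_z\le\varepsilon$. Thus (R) holds. ∎

## 4. Proof of theorems 3.4, 3.5 and 3.6

In subsections 4.1 and 4.2 we assume (D) and (R) respectively. We also fix a set $B$ such that the assumed convergence holds for $\|\cdot\|_B$. Any singleton is such a set. In both cases we prove:
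$$\forall\eta>0,\ \exists c,N_0,\ \forall N\ge N_0,\ \forall z\in B,\qquad v_N(z)\le u_{c+N,\infty}(z)+\eta .\tag{3}$$
With $B=\{z\}$, this and lemma 3.2 c) give
$$\limsup_Nv_N(z)\le\sup_cu_{c,\infty}(z)\le\sup_cu_c(z)\le\liminf_Nv_N(z).$$
So these four numbers are equal, and by lemma 3.2 c) again they are the pathwise uniform value. Theorem 3.4 thus follows from (3), apart from its last formula, which is checked in 4.1.

### 4.1. Proof of theorem 3.4 under (D)

**Step 1. Finding a good state on a good play.** The following count is a form of Pliss's lemma (1972). It refines lemma 3.4 of Renault (2011).

**Lemma 4.1.** *For each $\varepsilon>0$ and all large $N$, every play starting in $B$ has a stage $t\in\{1,\dots,N\}$ with $u_0(z_t)\ge\gamma_N-2\varepsilon$.*

**Proof.** Choose $n$ with $\|w_n-u_0\|_B<\varepsilon^2/2$. Call a stage $t<N$ *exceptional* if $w_n(z_t)>u_0(z_t)+\varepsilon$. For large $N$, a play starting in $B$ has at most $\varepsilon N/2$ exceptional stages.

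Put $b=\gamma_N-\varepsilon$, which we may assume positive. Call $t<N$ *high* if $w_n(z_t)\ge b$, and let $H$ be the number of high stages. Move along the play from $t=0$ as follows. At a high stage, advance by one. At any other stage $t$ there is $l\le n$ with $\gamma_{t,l}<b$, and we advance by $l$. Stop on reaching or passing $N$.

Adding the payoffs gives $N\gamma_N\le H+b(N+n)$, so $H\ge\varepsilon N-n$. For large $N$ this exceeds $\varepsilon N/2+1$. Some stage $t\ge1$ is then high and not exceptional. ∎

**Step 2. $u_{0,\infty}=u_0$.** Let $y$ be a state and $\varepsilon>0$. Take $N$ large enough for lemma 4.1 with the set $\{y\}$, and a play at $y$ with $\min_{t\le N}\gamma_t\ge u_0(y)-\varepsilon$. Cut it at the stage given by the lemma. We get a nonempty finite path whose initial averages are all at least $u_0(y)-\varepsilon$, and whose last state $y'$ has $u_0(y')\ge u_0(y)-3\varepsilon$.

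Repeat from $y'$ with $\varepsilon/2$, then with $\varepsilon/4$, and so on. In every piece, all initial averages are at least $u_0(y)-6\varepsilon$. The same then holds for the concatenated play, so $u_{0,\infty}(y)\ge u_0(y)-6\varepsilon$.

**Step 3. Conclusion.** If $y$ is reached from $z$ in $m\le N$ stages, then $u_0(y)=u_{0,\infty}(y)\le u_{N,\infty}(z)$. So lemma 4.1 gives (3) with $c=0$. We also have
$$u_0(y)\le\inf_nw_{m,n}(z)\le u_m(z)\le v(z).$$
Together with lemma 4.1, this gives $v=\sup_m\inf_nw_{m,n}$. ∎

### 4.2. Proof of theorem 3.4 under (R)

The proof goes through the following property of the set $B$.

> $\mathbf P(B)$: for each $\eta>0$ there are integers $c,N_0$ such that, for all $N\ge N_0$, all $z\in B$, all $\sigma$ and all stopping times $\tau\le N$,
> $$E_{z,\sigma}\sum_{t=0}^{\tau-1}\big(r_{t+1}-u_c(z_t)\big)\le\eta N .$$

**Step 1. An ergodic inequality.** Like Venel and Ziliotto (2016), we apply the ergodic theorem to a limit of occupation measures. Our measures live on payoff sequences, so no compactness of $Z$ is needed.

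**Lemma 4.2.** *If $\|u_{c,n}-u_c\|_B\to0$ for every integer $c$, then $\mathbf P(B)$ holds.*

**Proof.** Fix $\eta>0$. For $y$ in the compact space $Y=[0,1]^{\{1,2,\dots\}}$, let $\bar y_t$ be the mean of its first $t$ coordinates. For an integer $a\ge1$ and $a\le n\le\infty$, put
$$G_{a,n}=\{y:\ \bar y_t>\bar y_a-\eta/2\text{ for all finite }t\in[a,n]\},\qquad \xi_{a,n}=(\bar y_a-\eta/2)^+\,\mathbf 1_{G_{a,n}}.$$
For finite $n$, the set $G_{a,n}$ is open and $\xi_{a,n}$ is lower semicontinuous. We claim that for finite $n$ and all $z,\sigma$,
$$E_{z,\sigma}\,\xi_{a,n}(r_1,r_2,\dots)\le u_{a,n}(z).\tag{4}$$

Let $x_t=E(\xi_{a,n}\mid\mathcal F_t)$ and $b=(\gamma_a-\eta/2)^+$. We check (1) with $c=a$. It is clear for $t\le a$. For $t\ge a$ we have $x_t\le b$. As long as the payoff sequence lies in $G_{a,t}$, we also have $\gamma_t\ge b$, so
$$\sum_{i=1}^tx_i\le a+tb\le a+\sum_{i=1}^tr_i.$$
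From the first $t$ at which it does not lie in $G_{a,t}$, we have $x_t=0$, and the sum in (1) no longer increases. This proves (4).

Suppose that $\mathbf P(B)$ fails for $\eta$. For every integer $j\ge1$ there are then $N_j\ge j$, a state in $B$, a strategy and a stopping time $\tau_j\le N_j$ such that, with $E_j$ the corresponding expectation,
$$E_j\sum_{t<\tau_j}\big(r_{t+1}-u_j(z_t)\big)>\eta N_j .$$
Define a measure $\mu_j$ on $Y$, of mass at most 1, by
$$\int g\,d\mu_j=\frac1{N_j}E_j\sum_{t<\tau_j}g(r_{t+1},r_{t+2},\dots).$$
Along a subsequence, $\mu_j$ converges weakly to some $\mu$. Composing $g$ with the shift changes $\int g\,d\mu_j$ by at most $2\|g\|_\infty/N_j$, so $\mu$ is shift invariant.

The event $\{t<\tau_j\}$ belongs to $\mathcal F_t$, so we can apply (4) after each history in it. For $j\ge a$ we have $u_a\le u_j$, and therefore
$$\int\xi_{a,n}\,d\mu_j\le\frac1{N_j}E_j\sum_{t<\tau_j}u_{a,n}(z_t)\le\int y_1\,d\mu_j-\eta+\frac1{N_j}E_j\sum_{t<N_j}(u_{a,n}-u_a)(z_t).$$
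Let $j\to\infty$. By lower semicontinuity,
$$\int\xi_{a,\infty}\,d\mu\le\int\xi_{a,n}\,d\mu\le\int y_1\,d\mu-\eta+\|u_{a,n}-u_a\|_B .$$
Letting $n\to\infty$ gives $\int\xi_{a,\infty}\,d\mu\le\int y_1\,d\mu-\eta$ for every $a$.

By Birkhoff's theorem, $\bar y_t$ converges $\mu$-almost everywhere to some $\bar y_\infty$ with $\int\bar y_\infty\,d\mu=\int y_1\,d\mu$. At a point of convergence, $y\in G_{a,\infty}$ for all large $a$. Hence
$$\lim_a\int\xi_{a,\infty}\,d\mu=\int(\bar y_\infty-\eta/2)^+d\mu\ge\int y_1\,d\mu-\eta/2,$$
a contradiction. ∎

**Step 2. Stopping a plan where a new one can start.** In the next lemma the new credit $c'$ is chosen before the minimal duration $t_0$. This will leave time to save it.

**Lemma 4.3.** *Assume $\mathbf P(B)$, and let $\varepsilon>0$. There is an integer $c'$ such that, for all $c\ge0$ and all integers $t_0\ge1$, there is $N$ with the following property. From every $z\in B$ there are a strategy, a stopping time $\tau\in[t_0,N]$ and a $[0,1]$-valued martingale $(y_t)$ satisfying (1) up to time $\tau$, with*
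$$y_0\ge u_{c,N}(z)-3\varepsilon\qquad\text{and}\qquad y_\tau\le u_{c'}(z_\tau).$$

**Proof.** Take $c'$ and $N_0$ from $\mathbf P(B)$ with $\eta=\varepsilon^2/2$. Let $N>\max(N_0,t_0)$, and take a $(c,N)$-plan at $z$ with $x_0\ge u_{c,N}(z)-\varepsilon$. Let $\tau$ be the first $t\in[t_0,N)$ with $u_{c'}(z_t)\ge x_t-\varepsilon$, and $\tau=N$ if there is none.

The martingale property and (1) give
$$E\sum_{t<\tau}(x_t-r_{t+1})=E\sum_{t<\tau}(x_{t+1}-r_{t+1})\le c.$$
Adding the inequality of $\mathbf P(B)$, we get
$$-t_0+\varepsilon(N-t_0)P(\tau=N)\le E\sum_{t<\tau}\big(x_t-u_{c'}(z_t)\big)\le c+\varepsilon^2N/2 .$$
So $P(\tau=N)\le\varepsilon$ once $N$ is large, independently of $z\in B$. Put
$$y_t=E\big(\min\{x_\tau,u_{c'}(z_\tau)\}\mid\mathcal F_t\big).$$
Then $y_t\le x_t$ for $t\le\tau$, so (1) holds up to $\tau$. Also $y_\tau\le u_{c'}(z_\tau)$ and $y_0\ge x_0-\varepsilon-P(\tau=N)$. ∎

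**Step 3. From finite plans to infinite plans.** We join blocks with summable errors, as in proposition 4.2 of Renault (2011). Here each block also pays for the credit of the next, so the total credit does not grow.

**Proposition 4.4.** *Assume $\mathbf P(B)$, and $\mathbf P(\{z\})$ for every $z\in Z$. Then for each $c\ge0$, $u_{c,n}\to u_{c,\infty}$ uniformly on $B$.*

**Proof.** Fix $z\in B$ and $\varepsilon>0$. Put $\varepsilon_k=2^{-k}\varepsilon$, $T_0=0$ and $c_0=c$. Block $k$ starts at time $T_k$, in the state $\zeta_k=z_{T_k}$, with a credit $c_k$ known at that time.

To define it, apply lemma 4.3 with $\varepsilon_k$, to the set $B$ if $k=0$ and to $\{\zeta_k\}$ otherwise. Call $c_{k+1}$ the resulting $c'$, and use the lemma with the credit $c_k$ and some $t_0>c_{k+1}/\varepsilon$. We obtain a strategy, a bounded duration $\tau_k$ and a martingale $y^k$. Follow this strategy until $T_{k+1}=T_k+\tau_k$.

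We have $y^0_0\ge u_{c,N}(z)-3\varepsilon$, where $N$ does not depend on $z\in B$. For every $k$,
$$y^k_{\tau_k}\le u_{c_{k+1}}(\zeta_{k+1})\le y^{k+1}_0+3\varepsilon_{k+1}.\tag{5}$$
Put $X_0=y_0^0-4\varepsilon$ and
$$X_t=y^k_{t-T_k}-\varepsilon-3\varepsilon_k\qquad\text{for }T_k<t\le T_{k+1}.$$
On $\{T_k\le t<T_{k+1}\}$ we have $E(X_{t+1}\mid\mathcal F_t)=y^k_{t-T_k}-\varepsilon-3\varepsilon_k$. This equals $X_t$ unless $t=T_k$ with $k\ge1$. In that case it is at least $X_t$, by (5) and $\varepsilon_{k-1}=2\varepsilon_k$. So $X$ is a bounded submartingale, and $X\le1$.

A completed block $l$ contributes at most $c_l-\varepsilon\tau_l\le c_l-c_{l+1}$ to $\sum_i(X_i-r_i)$. The current block $k$ contributes at most $c_k$. The total is at most $c_0=c$. Lemma 3.2 a) now gives
$$u_{c,\infty}(z)\ge X_0\ge u_{c,N}(z)-7\varepsilon.$$
Since $u_{c,\infty}\le u_{c,n}\le u_{c,N}$ for $n\ge N$, the proposition follows. ∎

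**Step 4. Conclusion.** Lemma 4.2 and proposition 4.4, applied to singletons, give $u_c=u_{c,\infty}$ on $Z$. Use $\mathbf P(B)$ with $\tau=N$, and then lemma 3.2 b). For $z\in B$ and $N\ge N_0$,
$$v_N(z)\le\eta+\sup_\sigma\frac1N\sum_{t<N}E_{z,\sigma}u_c(z_t)\le\eta+u_{c+N}(z)=\eta+u_{c+N,\infty}(z).$$
This is (3). ∎

### 4.3. Proof of theorem 3.5

Under (i) or (iii), the monotone sequences concerned converge uniformly. So (R) or (D) holds, and we may take $B=Z$ in (3). This gives (ii), and a pathwise uniform value $v$.

By (3) and lemma 3.2 b), for large $N$ and all $m$ we have $v_{m,N}\le u_{c+N+m}+\eta\le v+\eta$. So $v^*\le v$. Conversely, cutting into blocks of length $n$ gives $v_{jn}\le\sup_mv_{m,n}$ for all $j$ and $n$. So $v\le v^*$.

Now assume (ii). We only use its consequence $v_n\le u_c+\varepsilon$, where $c$ may be taken to be an integer. Let $\tau\le N$ be a stopping time. Each $r_i$ with $n\le i\le\tau$ has total weight 1 in $\sum_{t<\tau}\gamma_{t,n}$. Hence
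$$E\sum_{t<\tau}r_{t+1}\le n+E\sum_{t<\tau}\gamma_{t,n}\le n+E\sum_{t<\tau}v_n(z_t)\le n+\varepsilon N+E\sum_{t<\tau}u_c(z_t).$$
So $\mathbf P(Z)$ holds, and with it $\mathbf P(\{z\})$ for all $z$. Proposition 4.4 gives (i). Finally, (i) implies (iii) in a deterministic problem, because $U_0=W_0$. ∎

### 4.4. Proof of theorem 3.6

By theorem 3.5, the second statement follows from the first.

**Sufficiency.** The sequence $(v_n)$ converges pointwise to $v$ and is precompact, so it converges uniformly. Fix $\varepsilon>0$. By (3) with $B=Z$ and one large $N$, there is $c$ such that every $z$ has a $(c,\infty)$-plan with $x_0\ge v(z)-\varepsilon^2$.

After $t$ stages, the rest of this plan is a $(c+t,\infty)$-plan at $z_t$ with level $x_t$. So $x_t\le v(z_t)$ by lemma 3.2 c), and $Ev(z_t)\ge v(z)-\varepsilon^2$.

The process $v(z_t)-x_t$ is a nonnegative supermartingale with initial value at most $\varepsilon^2$. By the maximal inequality, it stays below $\varepsilon$ forever with probability at least $1-\varepsilon$. On that event, (1) gives
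$$\gamma_n\ge\frac1n\sum_{t=1}^nv(z_t)-2\varepsilon\qquad\text{for all }n\ge c/\varepsilon .$$

**Necessity.** $V$ is precompact because $(v_n)$ converges uniformly. Fix $\varepsilon\in(0,1)$, the corresponding $T$ of definition 2.2, a state $z$ and the corresponding strategy. Let $G$ be the event in that definition, and $L=\lim_tv(z_t)$. Consider the bounded martingale
$$X_t=E\big((L-\varepsilon)\mathbf 1_G-\mathbf 1_{G^c}\mid\mathcal F_t\big).$$
It satisfies $X_t\le v(z_t)-\varepsilon$ and $X_0\ge EL-\varepsilon-2P(G^c)\ge v(z)-4\varepsilon$.

We check (1) with $c=T$. For $t<T$ the sum is at most $T$. For $t\ge T$ it is at most 0, as long as the inequalities defining $G$ have held up to $t$. From the first failure on, $X_t=-1$ and the sum decreases.

Lemma 3.2 a) gives $v\le u_{T,\infty}+4\varepsilon$ on $Z$. Since $v_n\to v$ uniformly, condition (ii) of theorem 3.5 holds, and hence so does (i). ∎

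## 5. Comments

**Remark 5.1. Recovering Renault's theorem.** Suppose $\Gamma$ is deterministic and $W$ is precompact. Theorems 3.4 and 3.5 give the uniform value $v=v^*=\sup_m\inf_nw_{m,n}$. His remaining formula, $\sup_m\inf_nv_{m,n}=\liminf v_n$, holds in every deterministic problem (his lemma 3.3).

Uniform convergence follows too. The functions $\inf_nw_{m,n}$ lie in the closure of $W$, so those with $m\le M$ form an $\varepsilon$-net of them for some $M$. Thus $v\le u_M+\varepsilon\le v_N+M/N+\varepsilon$. In the other direction, (3) with $B=Z$ gives $v_N\le v+\varepsilon$ for large $N$.

The two estimates in his remark 4.3 imply that, for each $\varepsilon$, $v_n\le u_M+\varepsilon$ for some $n$ and $M$. By subsection 4.3, they too imply that $W_0$ is precompact.

**Example 5.2. The hypotheses are strictly weaker.**

a) Let $Z=\mathbb Z$, with the move $z\mapsto z+1$ and $r=\mathbf 1_{\{0\}}$ (example 3.3 of Renault, 2014). The global uniform value is 0. But $W$ is not precompact, since $w_{m,1}=\mathbf 1_{\{-m-1\}}$.

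b) Let $Z=\mathbb N$, with the move $z\mapsto(z-1)^+$ and $r=\mathbf 1_{\{0\}}$. Then $W_0$ has the single element $\mathbf 1_{\{0,1\}}$. But $V$ is not precompact, since $v=1$ and $\inf_zv_n(z)=0$.

c) Let $Z=\mathbb N$, with the move $z\mapsto z+1$, and let $r$ be the indicator of $\bigcup_k[k^3,k^3+k)$. Each $w_n$ vanishes outside a set of density zero, so (D) holds. Here $v=0$ and $v^*=1$, so $W_0$ is not precompact.

In the example of Monderer and Sorin (1993), $V$ is precompact and there is no uniform value. Together with b), this shows that neither condition of theorem 3.6 can be dropped.

**Example 5.3. The limit in (D) matters.** Let $Z=\mathbb N$, with the move $z\mapsto z+1$. Put $r(z)=1$ if $\lfloor\log_2(z+1)\rfloor$ is even, and $r(z)=0$ otherwise. Each $w_{m,n}$ equals $r$ outside a set of density zero, so $W$ has diameter 0 for every $\|\cdot\|_z$. Yet $v_n(z)$ diverges. Precompactness for these seminorms therefore cannot replace (D).

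On the other hand, (D) is not necessary. In remark 4.4 of Renault (2011), the payoffs are $k$ ones followed by $k$ zeros, for $k=1,2,\dots$, and the uniform value is $1/2$. There $\inf_kw_k\le1/2$, while each $w_n$ equals 1 on a set of density $1/2$.

**Example 5.4. With random transitions, $U_0$ is not enough.** The states are a root $o$ with payoff 0, a state $*$ with payoff $1/3$, and the pairs $(j,y)\in\mathbb N\times\{0,1\}$ with payoff $y$. Let $p_j$ be uniform on $\{(j,0),(j,1)\}$. From every state one may move to $*$. In addition, every $p_j$ is available at $o$, and $p_{j-1}$ is available at $(j,y)$ for $j\ge1$.

Consider a $(0,n)$-plan whose first move is some $p_j$. It has $x_1=0$ if $r_1=0$, and $nx_1\le1+(n-1)/2$ if $r_1=1$. Its level is thus at most $(n+1)/(4n)$. So $u_{0,n}\equiv1/3$ for $n\ge3$, and $U_0$ is finite. However $v_n(o)=1/2$ for all $n$, while every play ends in $*$.

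## 6. Applications to Markov decision processes

A Markov decision process (MDP) has a state set $K$, a nonempty action set $A$, transitions $q:K\times A\to\Delta(K)$ and payoffs $g:K\times A\to[0,1]$. We store the last payoff in the state:
$$Z=K\times[0,1],\qquad r(k,y)=y,\qquad F(k,y)=\{q(k,a)\otimes\delta_{g(k,a)}:a\in A\}.$$
Renault (2011, theorem 6.1) obtains the uniform value when $K$ is finite. We give three results beyond that case.

### 6.1. MDPs with a countable set of states

**Theorem 6.1.** *Let $K$ be countable and $A$ arbitrary. Assume that for each initial state and each $\varepsilon>0$ there is a finite set $K'$ with*
$$\limsup_N\ \sup_\sigma\ \frac1N\sum_{t<N}P_\sigma(k_t\notin K')\le\varepsilon .$$
*Then the MDP has a pathwise uniform value at every state.*

**Proof.** Apply corollary 3.7 with $d((k,y),(k',y'))=\max\{\mathbf 1_{k\ne k'},|y-y'|\}$ and the precompact set $C=K'\times[0,1]$. Condition b) holds by copying the action if $k=k'$, and because $d\le1$ otherwise. ∎

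### 6.2. Controlled queues

**Theorem 6.2.** *Let $Z=\mathbb R_+^J$ with $J$ finite, and $z_{t+1}=(z_t+\xi_{t+1})^+$ coordinatewise. The decision maker chooses the law of $\xi_{t+1}$ in a fixed nonempty subset of $\Delta(\mathbb R^J)$. If $r:Z\to[0,1]$ is nonincreasing and Lipschitz, there is a pathwise uniform value at every state.*

No stability of the queues is assumed.

**Proof.** Let $\kappa$ be a Lipschitz constant of $r$ for $\|\cdot\|_1$, and put $d(z,z')=\kappa\|(z'-z)^+\|_1$. Condition a) of corollary 3.7 follows from $r(z')\ge r(z\vee z')$. Condition b) follows by using the same increment from both states.

For c), take $C=Z$. Every sequence has a subsequence along which each coordinate converges in $[0,\infty]$. Along it, $\lim_i\lim_jd(z^j,z^i)=0$. ∎

### 6.3. MDPs in a stationary environment

Let the data $\omega_t=(q_t,g_t)$ now depend on the date $t\ge0$. The decision maker knows the whole sequence $\omega$.

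**Theorem 6.3.** *Let $K$ be finite, $A$ finite or countable, and $(\omega_t)$ a stationary random sequence. For almost every $\omega$, the MDP has a pathwise uniform value from every state and date.*

No communication between states is assumed. For deterministic transitions, the convergence of $(v_n)$ is a question about products of random max-plus matrices, for which see Bousch and Mairesse (2006). González García and Vigeral (2026) study the uniform value in a different model with random payoffs.

**Proof.** For fixed $\omega$, take $Z=K\times\mathbb N\times[0,1]$, the second coordinate being the date. With $\theta$ the shift, we can write $u_{c,n}(k,t,y)=\phi_{c,n}(k,\theta^t\omega)$.

The function $\phi_{c,n}(k,\cdot)$ is Borel. Indeed, an $n$-stage strategy is a map from finitely many $K$-histories to $A$, so there are countably many of them. For each, the best level is the maximum of $x_0$ over the $[0,1]$-valued families indexed by these histories that satisfy the martingale equations and (1). We may impose these constraints at null histories too, by taking $x=0$ there. The constraints are closed in $(\omega,x)$, so the maximum is upper semicontinuous in $\omega$.

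Put
$$f_{c,n}(\omega)=\max_{k\in K}\Big(\phi_{c,n}(k,\omega)-\inf_l\phi_{c,l}(k,\omega)\Big).$$
Since $K$ is finite, $f_{c,n}$ decreases to 0 as $n\to\infty$. Let $\mathcal I$ be the invariant $\sigma$-field. By Birkhoff's theorem, for almost every $\omega$, all integers $c,n$ and all $z$,
$$\|u_{c,n}-u_c\|_z\le\lim_N\frac1N\sum_{t<N}f_{c,n}(\theta^t\omega)=E(f_{c,n}\mid\mathcal I)(\omega).$$
The right-hand side decreases to 0 almost surely. So (R) holds, and theorem 3.4 applies. ∎

Theorem 6.3 cannot follow from a condition that forces $(v_n)$ to converge uniformly on $Z$. With one state, one action and independent fair payoffs in $\{0,1\}$, almost surely $v=1/2$, while $\sup_zv_n(z)=1$ for every $n$.
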